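# Telling a Kronecker sum from a Kronecker product: when non-separable covariance can be detected

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kronecker sum covariance model describes a data matrix as a signal with independent rows plus noise with independent columns. It has been proposed as a non-separable alternative to the Kronecker product. We ask when Gaussian data can tell the two models apart. One matrix cannot: after a random rotation, every Kronecker sum model is exactly a mixture of separable models. Two matrices can, even when the distance to separability tends to zero. We determine the detection boundary up to constants for all dimensions and all sample sizes $N$, and attain it with a test that is valid for every separable covariance. For fixed $N$ and proportional dimensions we also find the exact limiting minimax power. It is attained with a polynomial of degree six, and depends on the sample size through $N(N^2-1)(N^2-2)/(N^2+1)$.

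## 1 Introduction

Spatio-temporal experiments often produce a few large matrices, with dependence among both rows and columns. The usual model for such data is separable: the covariance of an $n\times m$ matrix $X$ is a Kronecker product. Rudelson and Zhou (2017) and Park, Shedden and Zhou (2017) study the additive model

$$X=Z_1A^{1/2}+B^{1/2}Z_2,\qquad \operatorname{Cov}(\operatorname{vec}X)=A\oplus B:=A\otimes I_n+I_m\otimes B. \tag{1}$$

Here $A,B\succ0$, and we take $Z_1,Z_2$ to be independent standard Gaussian matrices.

Park, Shedden and Zhou fit (1) to the wing strokes of hawkmoths, using one matrix per animal. They interpret the first term as a neurally encoded signal and the second as noise, and they suggest that the sum can describe some data better than the product. This raises a question. If (1) is true, how much data are needed to rule out a Kronecker product?

### 1.1 Models and methods

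Let $m,n\ge2$. We observe independent $n\times m$ matrices $X_1,\dots,X_N$ with $\operatorname{vec}X_s\sim\mathcal N(0,\Sigma)$. For symmetric traceless $A_0$ and $B_0$, put

$$\Sigma_t(A_0,B_0)=I+A_0\otimes I+I\otimes B_0+t\,A_0\otimes B_0 .$$

Let $\tau=\operatorname{tr}(\Sigma)/(mn)$. Every Kronecker sum has the form $\tau\Sigma_0(A_0,B_0)$, and every Kronecker product has the form $\tau\Sigma_1(A_0,B_0)$. The partial traces of $\Sigma$ determine $A_0$ and $B_0$, so we need not assume that $\operatorname{tr}(A)$ is known. Define

$$\alpha_\Sigma^2=\|A_0\|_F^2/m,\qquad \beta_\Sigma^2=\|B_0\|_F^2/n .$$

Fix $\kappa\ge2$. The hypotheses are

$$\mathcal H_0=\{\Gamma_1\otimes\Gamma_2:\ \Gamma_1,\Gamma_2\succ0\},$$

$$\mathcal H_1(\alpha,\beta)=\{\Sigma=A\oplus B:\ \|\Sigma\|_2\le\kappa\tau,\ \alpha_\Sigma\ge\alpha,\ \beta_\Sigma\ge\beta\}.$$

The null carries no eigenvalue restriction. On $\mathcal H_1$ we have $1+\alpha_\Sigma^2+\beta_\Sigma^2=\|\Sigma\|_F^2/(mn\tau^2)\le\kappa$. The minimax power at level $\varepsilon\in(0,1)$, over tests $\phi$ with values in $[0,1]$, is

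$$\pi^*=\sup\Big\{\inf_{\mathcal H_1(\alpha,\beta)}\mathbb E_\Sigma\phi:\ \sup_{\mathcal H_0}\mathbb E_\Sigma\phi\le\varepsilon\Big\}.$$

### 1.2 Contributions

We show that the problem is governed by

$$\Lambda=(N-1)\,(m\alpha^2\wedge Nn\alpha^4)\,(n\beta^2\wedge Nm\beta^4).$$

The models can be told apart with vanishing errors if and only if $\Lambda\to\infty$ (Theorem 2). When $N=1$ we have $\pi^*=\varepsilon$ exactly, in every dimension (Theorem 1). When $N=2$ and $m=n$, a Kronecker sum is detected as soon as its relative Frobenius distance from $\mathcal H_0$ is of larger order than $n^{-1/2}$. Theorem 3 gives the limit of $\pi^*$ on the boundary.

Section 2 describes the tests and related work, Section 3 states the results, and Section 4 concludes. The proofs are in the supplementary materials.

**Notation.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The traceless part of a square matrix $M$ is $M^\circ$. The standard normal distribution function and density are $\Phi$ and $\varphi$. Constants $C$ may change from line to line.

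For the data $x=(X_1,\dots,X_N)$ and a symmetric $mn\times mn$ matrix $M$, let

$$q_M(x)=\sum_s(\operatorname{vec}X_s)^TM\operatorname{vec}X_s,\qquad \Delta_M=q_M(\partial).$$

For a polynomial $Q$, let $Q^{[M]}=e^{-\Delta_M/2}Q$. In particular, $Q^{[I]}$ replaces each power of each coordinate by the monic Hermite polynomial of that degree.

## 2 Tests for additive covariance

Under $\mathcal H_0$, the bilinear form $(G,H)\mapsto\mathbb E\operatorname{tr}(X^THXG)$ has rank one. The first statistic uses half of the data to choose a $2\times2$ minor of this form, and the other half to estimate it.

**Algorithm 1: obtain $T_1$ from $N\ge2$ matrices.**

**(1)** Let $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$. Let $G$ and $H$ be $(\sum_{s\le N_1}X_s^TX_s)^\circ$ and $(\sum_{s\le N_1}X_sX_s^T)^\circ$, scaled to unit Frobenius norm.

**(2)** For symmetric $M$ and $M'$, define

$$S(M,M')=\frac1{N_2}\sum_{s>N_1}\operatorname{tr}(X_s^TM'X_sM),$$

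$$u(M)=\|(X_NMX_N^T)^\circ\|_F,\qquad v(M')=\|(X_N^TM'X_N)^\circ\|_F .$$

**(3)** Put

$$w_G=u(G)+\frac{|S(G,I)|\,u(I)}{S(I,I)},\qquad w_H=v(H)+\frac{|S(I,H)|\,v(I)}{S(I,I)},$$

and return

$$T_1=\sqrt{N_2}\;\frac{S(G,I)S(I,H)-S(I,I)S(G,H)}{w_Gw_H}.$$

The second statistic is designed to attain the exact constant. With $R=\sum_sX_s^TX_s$ and $L=\sum_sX_sX_s^T$, define

$$P_0=\sum_s\operatorname{tr}(X_s^TLX_sR),\qquad P_1=\operatorname{tr}R^3,\qquad P_2=\operatorname{tr}L^3,$$

$$P=P_0-\lambda(P_1+P_2),\qquad\lambda=\frac N{N^2+1},\qquad \nu_N=\frac{N(N^2-1)(N^2-2)}{N^2+1}.$$

The polynomial $P_0$ responds to the interaction $tA_0\otimes B_0$. Subtracting $\lambda(P_1+P_2)$ removes the effect of the unknown third moments of the two spectra. When $N=1$, the polynomial $P$ vanishes identically.

**Algorithm 2: obtain $T_2$ from $N\ge2$ matrices.**

**(1)** Divide the data by $\hat\tau^{1/2}$, where $\hat\tau=\sum_s\|X_s\|_F^2/(Nmn)$.

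**(2)** Compute

$$\hat\alpha^2=\frac{\langle(X_1^TX_1)^\circ,(X_2^TX_2)^\circ\rangle}{mn^2},\qquad \hat\beta^2=\frac{\langle(X_1X_1^T)^\circ,(X_2X_2^T)^\circ\rangle}{nm^2}.$$

**(3)** Return

$$T_2=\frac{\nu_Nm^2n^2\hat\alpha^2\hat\beta^2-P^{[I]}(x)}{\sqrt{2\nu_Nm^3n^3}}$$

and the screening event $\mathcal E=\{\|X_1\|_2^2\le5\kappa(m+n),\ \hat\alpha^2+\hat\beta^2\le n^{-1/4}\}$.

### 2.1 Related work

Separability has been tested by likelihood ratios (Lu and Zimmerman, 2005) and by partial traces (Aston, Pigoli and Tavakoli, 2017). The closest high-dimensional results are those of Sung and Hoff (2026) and Masak, Mayrhofer and Radojičić (2026). Both whiten by the separable maximum likelihood estimator. They assume $N>m/n+n/m$, which excludes $N=2$, and study power when $m\asymp n\asymp\sqrt N$. Masak et al. prove consistency when the normalized distance from separability stays bounded away from zero.

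Those tests address general alternatives. For Kronecker sums we allow any $N\ge2$ and a vanishing distance, and we prove matching lower bounds. We know of no earlier lower bound for this problem.

Several of our ingredients have precedents. In the eigenbases of the factors, the entry variances form an additive or a multiplicative table, and $t$ is the interaction parameter of Tukey (1949). Efron (2009) showed that row dependence in one matrix can imitate column dependence. Benaych-Georges (2008) proved a free convolution identity that is an asymptotic relative of Theorem 1.

Onatski, Moreira and Hallin (2013) derived power envelopes for sphericity from rotation invariance, and Kong and Valiant (2017) estimated spectral moments by sums over cycles. Our derivative identities are of the divided-difference type known for spectral functions (Lewis and Sendov, 2001). The last step of our sharp lower bound follows the reverse isoperimetric inequality of Bakry and Ledoux (1996).

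## 3 Theoretical properties

We begin with a single matrix. The case $n>m$ follows by transposition.

**Theorem 1.** *Let $N=1$, $n\le m$ and $A,B\succ0$. Let $U\in O(m)$ and $V\in O(n)$ be independent and Haar distributed. Given $U$ and $V$, let $\operatorname{vec}X\sim\mathcal N(0,UAU^T\oplus VBV^T)$. Then*

$$X\overset d=\Gamma^{1/2}Z,\qquad\Gamma=VBV^T+(UAU^T)_{[n]},$$

*where $(\cdot)_{[n]}$ is the leading $n\times n$ block and $Z$ is an independent standard Gaussian matrix. Hence every test of level $\varepsilon$ on $\mathcal H_0$ has average power at most $\varepsilon$ over the rotations of $A\oplus B$.*

**Remark 1.** The hawkmoth data have $m=500$ and $298\le n\le928$. If nothing is assumed about eigenvectors, one such matrix is equally well explained by independent columns when $n\le m$, and by independent rows when $n\ge m$. Evidence for two components must therefore come from further information. The sparsity assumptions and the neural response used by Park, Shedden and Zhou are information of this kind.

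### 3.1 Using independent replicates

**Theorem 2.** *Let $m,n\ge2$ and $\varepsilon,\delta\in(0,1)$.*

*(i) For all $N\ge1$ and $\alpha,\beta\in(0,1/10]$, we have $\pi^*\le\varepsilon+C\sqrt\Lambda$, where $C$ is an absolute constant.*

*(ii) There is $c_\varepsilon$, depending only on $\varepsilon$, such that the test $\{T_1>c_\varepsilon\}$ has level $\varepsilon$ on $\mathcal H_0$ for all $m,n,N\ge2$. Its power on $\mathcal H_1(\alpha,\beta)$ is at least $1-\delta$ whenever $\Lambda\ge C(\varepsilon,\delta,\kappa)$.*

**Remark 2.** For $\Sigma\in\mathcal H_1$, let $\rho=\inf_{\Sigma'\in\mathcal H_0}\|\Sigma-\Sigma'\|_F/(\tau\sqrt{mn})$. In orthonormal bases of the two spaces of symmetric matrices, $\Sigma/(\tau\sqrt{mn})$ has coefficient matrix $\begin{pmatrix}1&\beta_\Sigma\\\alpha_\Sigma&0\end{pmatrix}$. Products have coefficient matrices of rank one. The smaller singular value and comparison with $\tau\Sigma_1(A_0,B_0)$ give

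$$\alpha_\Sigma\beta_\Sigma/\sqrt\kappa\le\rho\le\alpha_\Sigma\beta_\Sigma .$$

Let $N\ge2$ and $r=N(m\wedge n)\alpha^2\beta^2$. Expanding the minima in $\Lambda$ gives $2\Lambda\ge r\wedge(r^2/\kappa)$. Conversely, if $n\le m$ and $\beta=1/10$, then $\Lambda\le100r^2$, and the case $n>m$ is symmetric. The minimax separation radius against well-conditioned Kronecker sums is therefore

$$\rho\asymp\{N(m\wedge n)\}^{-1/2}.$$

For the exact power we use two assumptions. They include the case $\alpha\asymp\beta\asymp n^{-1/4}$.

**(A1)** $N\ge2$ is fixed and $m\asymp n\to\infty$.

**(A2)** $\sqrt{mn}\,\alpha^2\beta^2\to\theta\in(0,\infty)$, $m\alpha^3\to\infty$ and $n\beta^3\to\infty$.

**Theorem 3.** *Under (A1) and (A2),*

$$\pi^*\longrightarrow\Phi\left(\Phi^{-1}(\varepsilon)+\theta\sqrt{\frac{N(N^2-1)(N^2-2)}{2(N^2+1)}}\right).$$

*For fixed $\delta\in(0,\varepsilon/2)$, the test with rejection region*

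$$\{T_1>c_\delta\}\ \cup\ \big(\mathcal E\cap\{T_2>\Phi^{-1}(1-\varepsilon+2\delta)\}\big) \tag{2}$$

*has level $\varepsilon$ for large $n$. Its limiting minimum power approaches the value above as $\delta\downarrow0$.*

**Remark 3.** The constant $\nu_N$ comes from the Gram matrix of the five noncrossing pairings of six points, which is the meander matrix of Di Francesco, Golinelli and Guitter (1997). For $N=1,2,3,4$, the ratio $\nu_N/N^3$ is about $0$, $0.30$, $0.62$ and $0.77$. Thus the confounding in Theorem 1 still costs information after it ceases to be exact.

## 4 Conclusion

Without information about eigenvectors, the non-separability of a Kronecker sum is invisible in one matrix and detectable from two. Theorem 2 locates the boundary for all dimensions, and Theorem 3 gives the power on it for proportional dimensions. Both assume centered Gaussian data, and we have not optimized the critical value $c_\varepsilon$. The boundary for a single matrix with sparse precision matrices remains open.

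# Supplementary materials

Section A states four lemmas. Sections B–D prove the theorems, and Section E proves the lemmas. Except in Section B, we write $A,B$ for the traceless matrices $A_0,B_0$.

## A Main lemmas

Write a homogeneous polynomial of degree $d\ge1$ as $Q(x)=\langle f,x^{\otimes d}\rangle$, and call $f$ a kernel of $Q$. Set

$$\|Q\|^2=d!\,\|f^{\rm sym}\|_F^2\le d!\,\|f\|_F^2 .$$

Distinct monomials are orthogonal in this norm, and multilinear monomials have norm one.

Let $p_\Sigma$ be the density of the data, and let $Z=\Sigma^{-1/2}x$, with $\Sigma^{-1/2}$ acting on each observation. We use the standard Hermite identities (Janson, 1997, Chapter 3):

$$\mathbb E\,Q^{[I]}(Z)^2=\|Q\|^2,\qquad Q^{[\Sigma]}(x)=(Q\circ\Sigma^{1/2})^{[I]}(Z),\qquad\frac{Q(-\partial)p_\Sigma}{p_\Sigma}=(Q\circ\Sigma^{-1/2})^{[I]}(Z). \tag{3}$$

We also use the inequality of Carbery and Wright (2001). Any nonzero polynomial $Q$ of degree at most $d$ in a standard Gaussian vector satisfies

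$$\mathbb P(|Q|\le\eta\,\mathbb E|Q|)\le Cd\,\eta^{1/d}\qquad(\eta>0). \tag{4}$$

**Lemma 1.** *Under (A1), the variable $\zeta=P^{[I]}(Z)/\sqrt{2\nu_Nm^3n^3}$ satisfies $\mathbb E\zeta^2\to1$ and $\zeta\Rightarrow\mathcal N(0,1)$.*

**Lemma 2.** *Assume (A1). Let $\Sigma=\Sigma_t(A,B)\succ0$ with $t\in\{0,1\}$ and $\|\Sigma\|_2=O(1)$. Then $\hat\tau-1$, $\hat\alpha^2-\alpha_\Sigma^2$ and $\hat\beta^2-\beta_\Sigma^2$ are $O_P(1/n)$. If also $\alpha_\Sigma,\beta_\Sigma\to0$, then*

$$T_2=(1-t)\sqrt{\nu_Nmn/2}\;\alpha_\Sigma^2\beta_\Sigma^2-\zeta+o_P(1).$$

Both hypotheses are invariant under $X_s\mapsto VX_sU^T$ for orthogonal $U$ and $V$. Averaging a test over this group preserves its level and does not reduce its minimum power. For the lower bounds we may therefore fix an invariant test $\phi$.

Let $F(\Sigma)=\mathbb E_\Sigma\phi$. Let $F_r$ be its $r$th derivative at $\Sigma$, viewed as a multilinear form on symmetric matrices, with Hilbert–Schmidt norm $\|F_r\|$. Define

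$$\ell(Q)=\int\phi\;Q(-\partial)p_\Sigma .$$

In the next two lemmas, $\Sigma=\Sigma_t(A,B)$ with $t\in[0,1]$. The matrices $A=\operatorname{diag}(a_i)$ and $B=\operatorname{diag}(b_k)$ have operator norm at most $1/5$, so that $I/2\preceq\Sigma\preceq2I$. Put

$$A'=I+tA,\qquad B'=I+tB,\qquad E_{ij}=\tfrac12(e_ie_j^T+e_je_i^T),\qquad M_{ijkl}=E_{ij}\otimes E_{kl}.$$

**Lemma 3.** *We have $\|F_r\|\le C_rN^{r/2}$, and*

$$F_1[A\otimes B]=\frac1m\sum_{i,j}(a_i-a_j)^2F_2[E_{ij}\otimes B,\ E_{ij}\otimes B'], \tag{5}$$

$$\begin{aligned}F_1[A\otimes B]=\frac1{mn}\sum_{i,j,k,l}(a_i-a_j)^2(b_k-b_l)^2\Big\{&F_3[M_{ijkl},\ E_{ij}\otimes B',\ A'\otimes E_{kl}]\\&+tF_2[M_{ijkl},M_{ijkl}]\Big\}.\end{aligned} \tag{6}$$

*Moreover, $F_1[E_{ii}\otimes B']=g(a_i)$ for a function $g$. Its second divided difference at distinct $a_i,a_j,a_k$ equals*

$$4F_3[E_{ij}\otimes B',\ E_{ik}\otimes B',\ E_{jk}\otimes B']. \tag{7}$$

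**Lemma 4.** *Assume (A1), and write $\alpha=\alpha_\Sigma$, $\beta=\beta_\Sigma$. Suppose that $\alpha,\beta\to0$, $n\alpha^2\beta^2=O(1)$, $\|A\|_2\le2\alpha$ and $\|B\|_2\le2\beta$. The following hold uniformly in $t$ and $\phi$.*

*(i) $F_1[A\otimes B]=\dfrac{\alpha^2\beta^2}{2mn}\,\ell(P_0)+o(1)$.*

*(ii) Suppose that $A$ has exactly three distinct eigenvalues, each of multiplicity at least $m/4$. If $\dot A$ is diagonal and $\operatorname{tr}\dot A=\operatorname{tr}(A\dot A)=0$, then*

$$F_1[\dot A\otimes B']=\operatorname{tr}(A^2\dot A)\Big\{\frac{\ell(P_1)}{2m^3}+o(1)\Big\}.$$

Both lemmas also hold with rows and columns exchanged.

## B Proof of Theorem 1

For an $n\times m$ matrix $T$,

$$\mathbb Ee^{i\langle T,X\rangle}=\mathbb E\exp\big(-\tfrac12\langle UAU^T,T^TT\rangle\big)\;\mathbb E\exp\big(-\tfrac12\langle VBV^T,TT^T\rangle\big).$$

The matrix $T^TT$ is orthogonally similar to $\operatorname{diag}(TT^T,0)$. By Haar invariance, we may replace the first inner product by $\langle(UAU^T)_{[n]},TT^T\rangle$. The product becomes $\mathbb E\exp(-\frac12\langle\Gamma,TT^T\rangle)$, which is the characteristic function of $\Gamma^{1/2}Z$. Given $\Gamma$, this matrix has covariance $I_m\otimes\Gamma\in\mathcal H_0$. ∎

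## C Proof of Theorem 2

### C.1 Lower bound

Take $A$ diagonal, with $\lfloor m/2\rfloor$ equal positive entries, their negatives, and one zero if $m$ is odd. Scale it so that $\|A\|_F^2=m\alpha^2$. Then $\|A\|_2\le2\alpha$. Choose $B$ in the same way.

We have $\Sigma_0(A,B)=(I/2+A)\oplus(I/2+B)\in\mathcal H_1$ and $\Sigma_1(A,B)\in\mathcal H_0$. Theorem 1 settles $N=1$, so let $N\ge2$.

The derivative of $t\mapsto F(\Sigma_t(A,B))$ is $F_1[A\otimes B]$. In (5) and (6), the tensors belonging to different unordered index pairs are orthogonal. Apply $\|F_r\|\le C_rN^{r/2}$ directly, then in (5), in its transpose, and in (6). This gives

$$F_1[A\otimes B]^2\le C\min\{Nmn\alpha^2\beta^2,\ N^2n^2\alpha^4\beta^2,\ N^2m^2\alpha^2\beta^4,\ N^3mn\alpha^4\beta^4\}.$$

The minimum equals $N\Lambda/(N-1)\le2\Lambda$. Integrating over $t\in[0,1]$ proves (i).

### C.2 Level

The statistic $T_1$ is scale invariant, so take $\operatorname{tr}\Gamma_1=\operatorname{tr}\Gamma_2=1$. Condition on $G$ and $H$. All $O_P$ bounds in this subsection are uniform in $m,n,N,\Gamma_1,\Gamma_2,G$ and $H$.

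Write $|M|_i=\|\Gamma_i^{1/2}M\Gamma_i^{1/2}\|_F$, so that $|I|_i\le1$. Then $S(M,M')$ has mean $\operatorname{tr}(M\Gamma_1)\operatorname{tr}(M'\Gamma_2)$ and variance $2|M|_1^2|M'|_2^2/N_2$.

The determinant in $T_1$ is unchanged when $G$ and $H$ are replaced by

$$\tilde G=G-\operatorname{tr}(G\Gamma_1)I,\qquad\tilde H=H-\operatorname{tr}(H\Gamma_2)I.$$

Three of its four entries then have mean zero. By Cauchy–Schwarz, its expected absolute value is at most $5|\tilde G|_1|\tilde H|_2/\sqrt{N_2}$.

Next, $X_NMX_N^T$ has the law of $\sum_j\eta_jy_jy_j^T$, where $\sum\eta_j^2=|M|_1^2$ and the $y_j$ are independent $\mathcal N(0,\Gamma_2)$. Computing the variance gives

$$\mathbb E\,u(M)^2\ge|M|_1^2\{1+(1-2/n)\operatorname{tr}\Gamma_2^2\}\ge|M|_1^2 .$$

Hence $|M|_1=O_P(u(M))$ by (4). Also $S(I,I)=O_P(1)$ and $|\operatorname{tr}(G\Gamma_1)|\le|S(G,I)|+O_P(|G|_1)$. It follows that

$$|\tilde G|_1\le|G|_1+|\operatorname{tr}(G\Gamma_1)|\,|I|_1=O_P(w_G).$$

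Likewise $|\tilde H|_2=O_P(w_H)$. Thus $T_1$ is uniformly tight on $\mathcal H_0$, which gives $c_\varepsilon$.

### C.3 Power

It suffices to show that $T_1\to\infty$ in probability along every sequence of alternatives with $\Lambda\to\infty$. By scale invariance and the monotonicity of $\Lambda$, take $\tau=1$, $\alpha=\alpha_\Sigma$ and $\beta=\beta_\Sigma$. Put

$$e_A=m\alpha^2\wedge Nn\alpha^4,\qquad e_B=n\beta^2\wedge Nm\beta^4 .$$

Since $\alpha^2,\beta^2\le\kappa$, each of

$$Ne_Ae_B,\quad Nne_A,\quad Nme_B,\quad Nmn\alpha^2,\quad Nmn\beta^2,\quad N^2n^2,\quad N^2m^2 \tag{8}$$

is at least $\Lambda/\kappa^3$, and so tends to infinity. We repeatedly use

$$\operatorname{Var}\{(\operatorname{vec}X_s)^TM\operatorname{vec}X_s\}\le2\|\Sigma\|_2^2\|M\|_F^2 . \tag{9}$$

The matrix $\hat A=(\sum_{s\le N_1}X_s^TX_s)^\circ/(N_1n)$ has mean $A$. By (8) and (9),

$$\langle\hat A,A\rangle=(1+o_P(1))m\alpha^2,\qquad\|\hat A\|_F^2=O_P\big(m\alpha^2+m^2/(Nn)\big).$$

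Hence $\gamma_A=\langle A,G\rangle$ is positive with probability tending to one, and $\gamma_A^{-2}=O_P(1/e_A)$. The same holds for $\gamma_B=\langle B,H\rangle$ and $e_B$.

Given $G$ and $H$, the variables $S(G,I)$, $S(I,H)$, $S(G,H)$ and $S(I,I)$ have means $n\gamma_A$, $m\gamma_B$, $0$ and $mn$. By (8) and (9), the determinant in $T_1$ is $(1+o_P(1))mn\gamma_A\gamma_B$.

Expanding in an orthonormal basis of traceless matrices gives

$$\mathbb E\,u(G)^2\le Cn^2,\qquad\mathbb E\,u(I)^2\le m^2n\beta^2+Cmn^2 .$$

Since $|\gamma_A|\le\sqrt{\kappa m}$, we obtain $w_G=O_P(n+|\gamma_A|\beta\sqrt n)$, and similarly for $w_H$. Therefore $T_1>0$ with probability tending to one, and

$$T_1^{-2}=O_P\left(\frac1N\Big(\frac1{e_A}+\frac{\beta^2}n\Big)\Big(\frac1{e_B}+\frac{\alpha^2}m\Big)\right).$$

All four terms tend to zero by (8). For the cross terms, use $Nne_B/\beta^2=Nn^2\wedge N^2mn\beta^2$ and its transpose. ∎

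## D Proof of Theorem 3

Write $\mu=\theta\sqrt{\nu_N/2}$. Assumption (A2) implies $\alpha,\beta=o(n^{-1/6})$.

### D.1 No test does better

We move from a sum to a product while changing the third moments of both spectra.

Split $\{1,\dots,m\}$ into blocks of sizes $m_1,\ m-2m_1,\ m_1$, where $m_1=\lfloor m/3\rfloor$. Let $y$ and $z$ be the block-constant vectors of mean square one that are positive multiples of $(-1,0,1)$ and $(1,-2m_1/(m-2m_1),1)$. They are orthogonal and have mean zero. The matrix

$$A=\alpha\operatorname{diag}(y\cos\psi+z\sin\psi)$$

has $\operatorname{tr}A=0$ and $\operatorname{tr}A^2=m\alpha^2$. As a function of $\psi$, the ratio $\operatorname{tr}A^3/(m\alpha^3)$ vanishes at zero and converges in $C^1$ to $\sin(3\psi)/\sqrt2$.

Since $m\alpha^3\to\infty$ and $m^2\alpha^2\beta^2/n=O(1)$, we can choose a smooth $\psi(t)=o(1)$ on $[0,1]$, and a similar path for $B$, such that

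$$\operatorname{tr}A(t)^3=-3\lambda t\,\frac{m^2}n\alpha^2\beta^2,\qquad\operatorname{tr}B(t)^3=-3\lambda t\,\frac{n^2}m\alpha^2\beta^2 .$$

For large $n$, Lemma 4 applies along $\Sigma(t)=\Sigma_t(A(t),B(t))$. Also $\Sigma(0)\in\mathcal H_1$ and $\Sigma(1)\in\mathcal H_0$.

Let $\pi(t)=F(\Sigma(t))$ for an invariant test of level $\varepsilon$. By Lemma 4, uniformly in $t$ and $\phi$,

$$\pi'(t)=F_1[A\otimes B]+F_1[\dot A\otimes B']+F_1[A'\otimes\dot B]=\frac{\alpha^2\beta^2}{2mn}\,\ell(P)+o(1).$$

Since $\|\Sigma(t)-I\|_2\to0$, we have $\|P\circ\Sigma(t)^{-1/2}-P\|=o(\|P\|)$. Thus (3) gives

$$\pi'(t)=\mu\,\mathbb E_{\Sigma(t)}[\phi\zeta]+o(1).$$

The law of $\zeta$ does not depend on $t$. By Lemma 1, it can be coupled with a standard normal $\zeta'$ so that $\mathbb E|\zeta-\zeta'|\to0$. Among variables $\phi\in[0,1]$ with mean $\pi$, the quantity $|\mathbb E\phi\zeta'|$ is largest when $\phi$ is the indicator of a tail of $\zeta'$. Therefore

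$$|\pi'(t)|\le\mu\,\varphi\big(\Phi^{-1}(\pi(t))\big)+o(1).$$

Fix $\varepsilon'\in(\varepsilon,1)$ and suppose that $\pi(0)\ge\varepsilon'$. Since $\pi(1)\le\varepsilon$, there is a subinterval on which $\pi$ passes from $\varepsilon'$ to $\varepsilon$ without leaving $[\varepsilon,\varepsilon']$. There $|(\Phi^{-1}\circ\pi)'|\le\mu+o(1)$. Hence $\Phi^{-1}(\varepsilon')\le\Phi^{-1}(\varepsilon)+\mu+o(1)$, and

$$\limsup\pi^*\le\Phi(\Phi^{-1}(\varepsilon)+\mu).$$

### D.2 The test (2) attains the bound

Take any sequence in $\mathcal H_0$, scaled so that $\operatorname{tr}\Gamma_1=m$ and $\operatorname{tr}\Gamma_2=n$. After passing to a subsequence, one of three cases holds.

1. *$\|\Gamma_1\|_2\to\infty$ or $\|\Gamma_2\|_2\to\infty$.* Suppose the former, and let $e$ be a leading unit eigenvector of $\Gamma_1$. Before rescaling, $\|X_1e\|^2$ has mean $n\|\Gamma_1\|_2$, and $\hat\tau=O_P(1)$. By (4), $\mathbb P(\mathcal E)\to0$.
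2. *$\|\Sigma\|_2=O(1)$ and $\alpha_\Sigma+\beta_\Sigma$ is bounded away from zero.* Then $\mathbb P(\mathcal E)\to0$ by Lemma 2.
3. *$\|\Sigma\|_2=O(1)$ and $\alpha_\Sigma,\beta_\Sigma\to0$.* Then $T_2\Rightarrow\mathcal N(0,1)$ by Lemmas 1 and 2.

The level of (2) is therefore at most $\delta+(\varepsilon-2\delta)+o(1)$.

Now take a sequence in $\mathcal H_1$ with $\tau=1$. Pass to a subsequence on which $\sqrt{mn}\,\alpha_\Sigma^2\beta_\Sigma^2\to\theta'\in[\theta,\infty]$. If $\theta'=\infty$, then $\Lambda$ evaluated at $(\alpha_\Sigma,\beta_\Sigma)$ tends to infinity, and $T_1\to\infty$ by Section C.3.

If $\theta'<\infty$, then (A2) gives $\alpha_\Sigma^2,\beta_\Sigma^2=o(n^{-1/3})$. The representation (1) and the bound $\|Z_i\|_2\le(1+o_P(1))(\sqrt m+\sqrt n)$ give $\|X_1\|_2^2\le(4\kappa+o_P(1))(m+n)$. By Lemmas 1 and 2,

$$\mathbb P(\mathcal E)\to1,\qquad T_2\Rightarrow\mathcal N\big(\theta'\sqrt{\nu_N/2},\,1\big).$$

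The limiting minimum power is thus at least $\Phi(\Phi^{-1}(\varepsilon-2\delta)+\mu)$. Let $\delta\downarrow0$. ∎

## E Proof of lemmas

### E.1 Proof of Lemma 1

Let $h$ be the tensor of the six-linear form $\operatorname{tr}(Y_1^TY_2Y_3^TY_4Y_5^TY_6)$. Its six slots are the edges of a hexagon. The vertices are the summation indices, which alternate between rows and columns.

For a pairing $\sigma$ of the slots, let $\delta_\sigma\in(\mathbb R^N)^{\otimes6}$ be the indicator that paired sample indices agree. The noncrossing pairings are

$$p_1=(12)(34)(56),\qquad p_2=(23)(45)(16),$$

$$r_1=(14)(23)(56),\qquad r_2=(25)(34)(16),\qquad r_3=(36)(45)(12).$$

The tensor $\delta_{p_i}\otimes h$ is a kernel of $P_i$, and each $\delta_{r_j}\otimes h$ is a kernel of $P_0$. So $P$ has kernel $f=c\otimes h$, where

$$c=\tfrac13(\delta_{r_1}+\delta_{r_2}+\delta_{r_3})-\lambda(\delta_{p_1}+\delta_{p_2}).$$

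The inner product $\langle\delta_\sigma,\delta_{\sigma'}\rangle$ is $N$ raised to the number of cycles of $\sigma\cup\sigma'$. Among the five pairings it equals $N^3$ on the diagonal, $N^2$ between a $p_i$ and an $r_j$, and $N$ otherwise. Hence

$$\langle c,\delta_{p_i}\rangle=0,\qquad\langle c,\delta_{r_j}\rangle=\|c\|_F^2=\frac{N^3+2N}3-\frac{2N^3}{N^2+1}=\frac{\nu_N}3. \tag{10}$$

Terms of $P$ with three distinct rows and three distinct columns are multilinear monomials. Each arises six times, through the symmetries of the hexagon that preserve vertex types. These symmetries fix $c$. The other terms have a kernel with $O(n^5)$ bounded nonzero entries. Therefore

$$\|P\|^2=6\|c\|_F^2m^3n^3+O(n^5)=2\nu_Nm^3n^3+O(n^5),$$

and $\mathbb E\zeta^2\to1$.

By Nualart and Peccati (2005, Theorem 1), a sequence in a fixed Wiener chaos with variance tending to one is asymptotically standard normal if all nontrivial contractions of its symmetric kernel tend to zero. It thus suffices to show that $\|KK^T\|_F=o(n^6)$ for every flattening $K$ of $f^{\rm sym}$ along a proper nonempty set of slots.

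The tensor $h$ is a product of six identity matrices, one for each vertex. In a flattening, a vertex whose two edges lie on opposite sides contributes operator norm one. Any other vertex contributes $\sqrt m$ or $\sqrt n$. At least two vertices are of the first kind, so $\|K\|_2=O(n^2)$. Then $\|KK^T\|_F\le\|K\|_2\|K\|_F=O(n^5)$. ∎

### E.2 Proof of Lemma 2

By invariance, take $A$ and $B$ diagonal. Write $\alpha,\beta$ for $\alpha_\Sigma,\beta_\Sigma$.

By (9), $\hat\tau=1+O_P(1/n)$. Before rescaling, the matrices $\hat A_s=(X_s^TX_s)^\circ/n$ are independent with mean $A$, and $\operatorname{Var}\langle\hat A_s,M\rangle\le C\|M\|_F^2/n$. So $\langle\hat A_1,\hat A_2\rangle$ has mean $m\alpha^2$ and variance $O(m\alpha^2/n+m^2/n^2)=O(1)$. This and its transpose prove the first assertion.

Now let $\alpha,\beta\to0$. The matrix $D=\Sigma-I$ is diagonal, with entries

$$d_{kj}=a_j+b_k+ta_jb_k,\qquad|d_{kj}|\le C(|a_j|+|b_k|).$$

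By the definition of $Q^{[M]}$,

$$\hat\tau^3P^{[I]}(x/\sqrt{\hat\tau})=P^{[\hat\tau I]}(x)=\sum_{r=0}^3\frac1{2^rr!}\Big(\{\Delta_D-(\hat\tau-1)\Delta_I\}^rP\Big)^{[\Sigma]}(x), \tag{11}$$

where $\hat\tau$ is held fixed in the differentiation.

Applying $r$ of the operators $\Delta_D,\Delta_I$ produces a bounded number of kernels. In each, $r$ disjoint pairs of hexagon edges are glued, row end to row end and column end to column end. Each glued edge carries a bounded weight.

Call a vertex of the glued graph open if it meets an unglued edge, and closed otherwise. Open indices label the entries of the kernel, and closed indices are summed. With $v_o$ open and $v_c$ closed vertices, the kernel has norm $O(n^{v_c+v_o/2})$. If $D$ is used at least once, the bound gains a factor $\alpha+\beta$. Indeed, one vertex then carries a weight $|a_j|$ or $|b_k|$, and we have $\sum|a_j|\le m\alpha$ and $\sum a_j^2=m\alpha^2$, with the same bounds for $B$.

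Each open vertex meets exactly two ends of unglued edges, so $v_o=6-2r$. The graph is connected and has $6-r$ edges. For $r\le2$, the unglued edges contain a cycle, so $v_o+v_c\le6-r$. Hence $v_c+v_o/2\le3$. By (3), the terms $r=1,2$ of (11) are $o_P(n^3)$.

For $r=0$, use $|\prod_e\sqrt{1+d_e}-1|\le C\sum_e|d_e|$, where $e$ runs over the six edges. This gives $\|P\circ\Sigma^{1/2}-P\|=O((\alpha+\beta)n^3)$. The term $r=0$ is therefore $P^{[I]}(Z)+o_P(n^3)$.

For $r=3$ we have $v_c\le4$. Equality requires a tree, which occurs exactly for the noncrossing pairings. Terms containing $\hat\tau-1$ are $O_P((\alpha+\beta)n^3+n)$. The remaining term is

$$\sum_\sigma\langle c,\delta_\sigma\rangle\,h_\sigma(D),$$

where $h_\sigma(D)$ is $h$ contracted with three copies of $D$ along $\sigma$. Crossing pairings contribute $o(n^3)$, and $p_1,p_2$ contribute zero by (10). Finally,

$$h_{r_i}(D)=\sum_{k,j}d_{kj}\,(mb_k)(na_j)=t\,m^2n^2\alpha^2\beta^2 .$$

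Thus (11) equals $P^{[I]}(Z)+t\nu_Nm^2n^2\alpha^2\beta^2+o_P(n^3)$. Dividing by $\hat\tau^3$ changes this by $o_P(n^3)$. Since $\hat\alpha^2\hat\beta^2=\alpha^2\beta^2+o_P(1/n)$, the expansion of $T_2$ follows. ∎

### E.3 Proof of Lemma 3

The derivative of $p_\Sigma$ in the direction $M$ is $\frac12\Delta_Mp_\Sigma$. Hence

$$F_r[M_1,\dots,M_r]=2^{-r}\ell(q_{M_1}\cdots q_{M_r}). \tag{12}$$

By (3) and $\Sigma\succeq I/2$, we have $|\ell(Q)|\le2^r\|Q\|$ for $Q$ of degree $2r$. The form $q_M$ has kernel $I_N\otimes M$, and the map $M\mapsto I_N\otimes M$ is $\sqrt N$ times an isometry. Taking the $r$th tensor power of this map gives $\|F_r\|\le C_rN^{r/2}$.

Let $\xi_{ij}=e_ie_j^T-e_je_i^T$, and let $\Xi$ be $\xi_{ij}\otimes I$ or $I\otimes\xi_{kl}$. Conjugating $\Sigma$ and all the arguments of $F_r$ by $e^{s\Xi}$ leaves its value unchanged. Differentiating at $s=0$ gives

$$\sum_{e=1}^rF_r[M_1,\dots,[\Xi,M_e],\dots,M_r]=-F_{r+1}[M_1,\dots,M_r,[\Xi,\Sigma]]. \tag{13}$$

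The commutators are

$$[\xi_{ij},E_{ij}]=E_{ii}-E_{jj},\qquad[\xi_{ij}\otimes I,\Sigma]=-2(a_i-a_j)E_{ij}\otimes B',$$

and similarly on the other side. With $r=1$ we obtain

$$F_1[(E_{ii}-E_{jj})\otimes M]=2(a_i-a_j)F_2[E_{ij}\otimes M,\ E_{ij}\otimes B']. \tag{14}$$

Since $A$ is traceless, $A=\frac1{2m}\sum_{i,j}(a_i-a_j)(E_{ii}-E_{jj})$. Taking $M=B$ in (14) proves (5).

Next, apply (13) with $\Xi=I\otimes\xi_{kl}$ to the arguments $M_{ijkl}$ and $E_{ij}\otimes B'$. We have $[\xi_{kl},B']=-2t(b_k-b_l)E_{kl}$. It follows that

$$F_2[E_{ij}\otimes(E_{kk}-E_{ll}),\ E_{ij}\otimes B']$$

equals $2(b_k-b_l)$ times the expression in braces in (6). Expanding $B$ in (5) as we expanded $A$ proves (6).

Write $E'_{ij}=E_{ij}\otimes B'$. By (14) with $M=B'$, the function $g$ is well defined, and its first divided difference is $2F_2[E'_{ij},E'_{ij}]$. Apply (13) with $\Xi=\xi_{jk}\otimes I$ to $E'_{ij}$ and $E'_{ik}$. This gives

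$$F_2[E'_{ij},E'_{ij}]-F_2[E'_{ik},E'_{ik}]=2(a_j-a_k)F_3[E'_{ij},E'_{ik},E'_{jk}],$$

which proves (7). ∎

### E.4 Proof of Lemma 4

Let $\Psi(U,V)$ be the third derivative of $F$ at $(U\otimes V)\Sigma(U\otimes V)^T$. Let $\bar F_3$ be its Haar average over $SO(m)\times SO(n)$. The form $\bar F_3$ is invariant under this group, and $\|\Psi(U,V)-\bar F_3\|=\|F_3-\bar F_3\|$ for all $U,V$.

The derivative of $\Psi$ along $Ue^{s\xi_{ij}}$ has norm

$$2|a_i-a_j|\,\big\|F_4[\cdot,\cdot,\cdot,E_{ij}\otimes B']\big\|.$$

For $i<j$, the matrices $E_{ij}\otimes B'$ are orthogonal and have squared norm $O(n)$. By Bessel's inequality and Lemma 3, the squared derivatives sum to $O(n\alpha^2)$. The corresponding sum for $V$ is $O(m\beta^2)$.

The Poincaré inequality on $SO(m)$ bounds the variance of a smooth function by $C/m$ times the expected sum of its squared derivatives along the $\xi_{ij}$ (Meckes, 2019, Chapter 5). Apply it to each coordinate of $\Psi$ and tensorize over the two groups. This gives

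$$\|F_3-\bar F_3\|^2\le C(\alpha^2+\beta^2)\to0 .$$

Suppose now that $W_1,\dots,W_J$ are orthogonal tensors of norm at most $w$, on which $\bar F_3$ takes a common value $\gamma$. Then $\gamma=O(w/\sqrt J)$. For probability weights $\omega_e=O(1/J)$, Cauchy–Schwarz gives

$$\sum_e\omega_eF_3[W_e]=\gamma+o(w/\sqrt J). \tag{15}$$

*Part (i).* Use the tensors with factors $(M_{ijkl},\ E_{ij}\otimes I,\ I\otimes E_{kl})$, for $i<j$ and $k<l$. Even permutations act transitively on them, so $\bar F_3$ takes a common value $\gamma$. Here $J\asymp n^4$ and $w\asymp n$.

By (12), the sum of $F_3$ over all quadruples $(i,j,k,l)$ is $\ell(P_0)/8$. By orthogonality, the $O(n^3)$ quadruples with $i=j$ or $k=l$ contribute $O(n^{5/2})$. Equal weights in (15) therefore give

$$\gamma=\frac{\ell(P_0)}{8m^2n^2}+o(1/n).$$

The weights in (6) total $4mn\alpha^2\beta^2=O(n)$, and after normalization each is $O(n^{-4})$. Again by orthogonality, the $F_2$ terms in (6) contribute $O(\alpha^2\beta^2)$, and replacing $A',B'$ by identities costs $O(\alpha+\beta)$. Now (15) gives $F_1[A\otimes B]=4mn\alpha^2\beta^2\gamma+o(1)$, which is (i).

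*Part (ii).* On the three eigenvalues of $A$, write $g(a)=g_0+g_1a+g_2a^2$. The two trace conditions give

$$F_1[\dot A\otimes B']=g_2\operatorname{tr}(A^2\dot A).$$

Use the tensors with factors $(E_{ij}\otimes I,\ E_{ik}\otimes I,\ E_{jk}\otimes I)$, for distinct $i,j,k$. They are orthogonal, even permutations act transitively on them, and now $J\asymp n^3$ and $w\asymp n^{3/2}$. By (12), the sum of $F_3$ over all triples is $\ell(P_1)/8$. Triples with a repeated index contribute $O(n^{5/2})$. Thus $\gamma=\ell(P_1)/(8m^3)+o(1)$.

The coefficient $g_2$ equals (7) for every triple with one index in each eigenvalue block. There are at least $(m/4)^3$ such triples. Average (7) over them and replace $B'$ by $I$, at a cost of $O(\beta)$. Then (15) gives $g_2=4\gamma+o(1)$, which proves (ii). ∎

## References

Aston, J. A. D., Pigoli, D. and Tavakoli, S. (2017). Tests for separability in nonparametric covariance operators of random surfaces. *Ann. Statist.* **45**, 1431–1461.

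Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* **123**, 259–281.

Benaych-Georges, F. (2008). On a surprising relation between rectangular and square free convolutions. arXiv:0807.0505.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**, 233–248.

Di Francesco, P., Golinelli, O. and Guitter, E. (1997). Meanders and the Temperley–Lieb algebra. *Comm. Math. Phys.* **186**, 1–59.

Efron, B. (2009). Are a set of microarrays independent of each other? *Ann. Appl. Stat.* **3**, 922–942.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45**, 2218–2247.

Lewis, A. S. and Sendov, H. S. (2001). Twice differentiable spectral functions. *SIAM J. Matrix Anal. Appl.* **23**, 368–386.

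Lu, N. and Zimmerman, D. L. (2005). The likelihood ratio test for a separable covariance matrix. *Statist. Probab. Lett.* **73**, 449–457.

Masak, T., Mayrhofer, M. and Radojičić, U. (2026). Testing covariance separability in high dimensions. arXiv:2607.08388.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* **33**, 177–193.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* **41**, 1204–1231.

Park, S., Shedden, K. and Zhou, S. (2017). Non-separable covariance models for spatio-temporal data, with applications to neural encoding analysis. arXiv:1705.05265.

Rudelson, M. and Zhou, S. (2017). Errors-in-variables models with dependent measurements. *Electron. J. Stat.* **11**, 1699–1797.

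Sung, B. and Hoff, P. D. (2026). Testing separability of high-dimensional covariance matrices. arXiv:2506.17463, version of July 2026.

Tukey, J. W. (1949). One degree of freedom for non-additivity. *Biometrics* **5**, 232–242.
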